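\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\head}[1]{\begin{center}{\bf\large #1}\end{center}}
\newcommand{\subhead}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\aml}{\hat{\gamma}_{\text{\sc aml}}}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of Asymptotic Normality for the Subsampling Estimator of the Extreme Value Index}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The extreme value index of a massive heavy-tailed dataset of size $N$ can be estimated by averaging over $K$ subsamples of size $n$, drawn with replacement. The main theorem of Li, Chen, Li and Wang asserts that the subsample estimators and their average are asymptotically normal. We give a short elementary proof under the same conditions. One application of the Cauchy--Schwarz inequality removes the random denominators, and a Poisson number of draws turns what is left into a sum of independent variables. No exponential inequality or theory of regular variation is needed. The proof also shows that the variance of the average carries a factor $1+nK/N$, which the original statement omits. That statement is therefore true if and only if $nK/N\to0$, a restriction its conditions do not imply. With the factor restored, we prove it under those conditions alone.
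\end{abstract}

\noindent{\bf KEY WORDS:} Asymptotic normality; Extreme value index; Massive dataset; Poissonization; Subsampling.

\head{1. INTRODUCTION}

Extreme value theory provides the standard models for rare events; see de Haan and Ferreira (2006). In the heavy-tailed model considered here, a random variable $X$ satisfies $P(X>x)\sim\beta x^{-1/\gamma}$ as $x\to\infty$. The constant $\gamma>0$ is the extreme value index, and it governs extrapolation to high quantiles. It is usually estimated by a mean of logarithmic excesses, taken either over an order statistic (Hill, 1975) or over a deterministic threshold (Goldie and Smith, 1987).

When the data do not fit in memory, there are two common remedies. One is to split the data into disjoint parts and combine the resulting Hill estimators (Daouia et al., 2021; Chen et al., 2022). The other is to read only random subsamples. Li et al.\ (2020) took the second route and introduced the averaged maximum likelihood (AML) estimator. Its analysis meets two difficulties. The estimator is an average of $K$ ratios with random denominators, where $K$ may diverge. Moreover, an observation may be drawn repeatedly, so the draws are dependent. The argument of Li et al.\ (2020), which is the only earlier one we know for this estimator, rests on four lemmas, including a Bernstein inequality for subsampled data.

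Averages over overlapping subsamples have also been studied for regular parameters. Zou et al.\ (2021) treat fixed estimating equations by means of incomplete $U$-statistics (Janson, 1984). Wu et al.\ (2023) treat smooth functions of a fixed mean. Both obtain a variance proportional to $1/(nK)+1/N$. Their theorems do not cover the AML estimator, whose threshold moves with $N$ and is exceeded with vanishing probability.

In this paper, we resolve each of the two difficulties in a few lines. For the first, we observe that the squared relative errors of the $K$ denominators have a \emph{sum} that tends to zero. The Cauchy--Schwarz inequality then removes all the denominators at once. For the second, we let the number of draws be Poisson, so that the observations are drawn independent numbers of times. This device is classical. It goes back to Kac (1949) and was applied to the bootstrap by Klaassen and Wellner (1992). Comparing fixed and random sample sizes in mean square follows H\'ajek (1960).

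The theorem of Li et al.\ (2020) needs one correction. Its assertion about the AML estimator is false unless $nK/N\to0$, and Section 3 gives a counterexample satisfying all of its conditions. We prove the assertion in every case in which it is true, and the same argument gives the correct normalization in all other cases.

Section 2 defines the estimator, states the theorem and compares the two proofs. Section 3 contains two examples, and Section 4 some closing comments. The complete proof is in Appendices A and B.

\head{2. THE METHODOLOGY}
\subhead{2.1. The Averaged Maximum Likelihood Estimator}

The data $X_1,\dots,X_N$ are independent copies of $X$. Let $J_1,J_2,\dots$ be independent and uniform on $\{1,\dots,N\}$, and independent of the data. The $i$-th draw is $X_{J_i}$, and the $k$-th subsample consists of the draws with $i\in B_k=\{(k-1)n+1,\dots,kn\}$. For a threshold $u>0$, set
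\[
n_k^u=\sum_{i\in B_k}I(X_{J_i}>u),\qquad
\hat\gamma_k=\frac1{n_k^u}\sum_{i\in B_k}\log(X_{J_i}/u)\,I(X_{J_i}>u).
\]
A term whose indicator vanishes is read as zero, and $\hat\gamma_k=0$ if $n_k^u=0$. The AML estimator and the total number of exceedances are
\[
\aml=K^{-1}\sum_{k=1}^K\hat\gamma_k,\qquad n_*^u=\sum_{k=1}^Kn_k^u .
\]
The quantities $n$, $K$ and $u$ are deterministic functions of $N$. Unless stated otherwise, limits are taken as $N\to\infty$.

\subhead{2.2. Theoretical Properties}

Write $\alpha_x=P(X>x)$. We use the four conditions of Li et al.\ (2020).
\begin{itemize}
\item[(C1)] ({\sc Tail Probability}) For some constants $\beta,\gamma,\delta>0$ and $C\in\mathbb R$, we have $\alpha_x=\beta x^{-1/\gamma}\{1+Cx^{-\delta}+o(x^{-\delta})\}$ as $x\to\infty$.
\item[(C2)] ({\sc Subsample Ratio}) $n\to\infty$ and $n/N\to0$.
\item[(C3)] ({\sc Divergence Rate}) $u\to\infty$, $un^{-\gamma}\to0$ and $un^{-\gamma/(2\delta\gamma+1)}\to\infty$.
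\item[(C4)] ({\sc Number of Subsamples}) $K=o(\min\{n^{-1}u^{1/\gamma+2\delta},\,nu^{-1/\gamma}\})$.
\end{itemize}

Condition (C1) is the model of Hall (1982). Of Conditions (C2) and (C3), the main argument needs only $n\le N$ and $u\to\infty$. To interpret Condition (C4), let $m=n\alpha_u$ be the expected number of exceedances in one subsample. Since $m\sim\beta nu^{-1/\gamma}$, the condition says that
\begin{equation}
K/m\to0\qquad\text{and}\qquad \sqrt{Km}\,u^{-\delta}\to0. \tag{2.1}
\end{equation}
In particular, $m\to\infty$. The first limit will control the denominators and the second the bias. The sampling fraction
\[
\lambda=nK/N
\]
need not converge, or even be bounded.

\begin{theorem}
Under Conditions (C1)--(C4), the following hold.
\begin{itemize}
\item[(1)] $\sqrt{n_k^u}\,(\hat\gamma_k-\gamma)\xrightarrow{d}N(0,\gamma^2)$ for $1\le k\le K$.
\item[(2)] $\sqrt{n_*^u/(1+\lambda)}\,(\aml-\gamma)\xrightarrow{d}N(0,\gamma^2)$.
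\item[(3)] $\sqrt{n_*^u}\,(\aml-\gamma)\xrightarrow{d}N(0,\gamma^2)$ if and only if $\lambda\to0$.
\end{itemize}
\end{theorem}

Theorem 1 of Li et al.\ (2020) consists of Conclusion (1) and the convergence in Conclusion (3), asserted with no restriction on $\lambda$. Their introduction indicates that they had small $\lambda$ in mind, but their conditions do not enforce it. Let $\Phi$ be the standard normal distribution function. By Conclusion (2), the interval
\begin{equation}
\aml\pm\Phi^{-1}(1-a/2)\,\aml\sqrt{(1+\lambda)/n_*^u} \tag{2.2}
\end{equation}
has asymptotic coverage $1-a$, however $\lambda$ behaves.

\subhead{2.3. Comparison with the Earlier Proof}

We keep one idea from Li et al.\ (2020), namely the split of the estimator into a linear term and a remainder. The variance identity in our Lemma 2 also appears there for a single subsample; we prove it again in two lines. The rest differs in three ways.

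First, they bound the remainder through the largest error among the reciprocals of the $K$ counts. This takes a two-stage Bernstein inequality, a maximal inequality and a remainder lemma (their Lemmas 2--4), in addition to a law of large numbers for the counts (their Lemma 1). The two displays (B.1) and (B.2) below replace all four lemmas.

Second, they center the logarithmic excesses at $\gamma$ and expand the moments to second order, using Proposition 3.1 of Smith (1987). We center at the exact conditional mean. The bias then separates as a constant, and a bound read directly from Condition (C1) suffices.

Third, they argue for normality twice, for one subsample and then for the average. We do so once, and obtain Conclusion (1) as the case $K=1$. This step also repairs two points in their Appendix B.1. The Lindeberg--Feller conditions are checked there with unconditional moments, although the draws are independent only given the data. Our summands are independent without conditioning. In addition, the variance of the normalized linear term is given there as $\{n/N+(NK-1)/(NK)\}\operatorname{var}(Y)$, where $Y$ is a single summand. By Lemma 2 it is $\{1+(nK-1)/N\}\operatorname{var}(Y)$. This is where the factor $1+\lambda$ was lost. The corrected value agrees with the variances of Zou et al.\ (2021) and Wu et al.\ (2023).

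\head{3. EXAMPLES}

The following examples show that Conditions (C1)--(C4) allow both alternatives in Conclusion (3).

\medskip
{\sc Example 1. (Small sampling fraction)} If $K$ is bounded, then $\lambda\to0$ by Condition (C2). If $n=O(N^{1/2})$, then $\lambda\to0$ as well, because Condition (C4) gives $K=o(n)$. In both cases Theorem 1 yields the original statement unchanged. This covers the choice $n=\lfloor N^{1/2}\rfloor$ made in the simulations of Li et al.\ (2020).

\medskip
{\sc Example 2. (Large sampling fraction)} Let $X$ be Fr\'echet with $\alpha_x=1-e^{-1/x}$. Condition (C1) holds with $\beta=\gamma=\delta=1$ and $C=-1/2$. Take $n=\lfloor N^{4/5}\rfloor$ and $u=N^{2/5}$. Then
\[
u/n\sim N^{-2/5},\qquad un^{-1/3}\sim N^{2/15},\qquad u^3/n\sim n/u\sim N^{2/5}.
\]
Hence Conditions (C2)--(C4) hold for every $K=o(N^{2/5})$. For $K=\lfloor N^{1/5}\rfloor$ we have $\lambda\to1$, so $\sqrt{n_*^u}(\aml-1)$ converges to $N(0,2)$ rather than $N(0,1)$. If the factor $1+\lambda$ is dropped from (2.2), the coverage of the nominal 95\% interval tends to about 83.4\%. For $K=\lfloor N^{3/10}\rfloor$ we have $\lambda\to\infty$, and that coverage tends to zero.

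\head{4. CONCLUDING REMARKS}

We have derived the limit law of the AML estimator from a tail bound, a variance identity and Lyapunov's theorem. One argument covers bounded and diverging $K$, and every behavior of $nK/N$.

The correction also bears on quantile estimation. Theorem 2 of Li et al.\ (2020), on the quantile of level $1-\tau$, relies on $(\aml-\gamma)\log(\alpha_u/\tau)\xrightarrow{p}0$. By (B.4) below, this holds when $\log(\alpha_u/\tau)=o(\sqrt{Km/(1+\lambda)})$. For bounded $\lambda$ this is equivalent to their assumption. For unbounded $\lambda$ it should take the place of theirs.

\head{APPENDIX A. LEMMAS}

The only central limit theorem we use is Lyapunov's (Billingsley, 1995, Theorem 27.3), in the following form. For each $N$, let $V_1,\dots,V_N$ be independent and identically distributed with mean zero. If $NE(V_1^2)\to\gamma^2$ and $NE|V_1|^3\to0$, then $\sum_{j=1}^NV_j\xrightarrow{d}N(0,\gamma^2)$. We also need two moment calculations.

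\begin{lemma}
Under Condition (C1), as $u\to\infty$,
\[
E\{\log^p(X/u)\mid X>u\}=p!\,\gamma^p\{1+O(u^{-\delta})\},\qquad p=1,2,3.
\]
\end{lemma}

\begin{proof}
Condition (C1) gives $\alpha_x=\beta x^{-1/\gamma}\{1+O(u^{-\delta})\}$ uniformly in $x\ge u$. Hence, uniformly in $t\ge0$,
\[
P\{\log(X/u)>t\mid X>u\}=\alpha_{ue^t}/\alpha_u=e^{-t/\gamma}\{1+O(u^{-\delta})\}.
\]
Multiply by $pt^{p-1}$ and integrate over $t\ge0$.
\end{proof}

\begin{lemma}
Let $\xi_j=g(X_j)$ have mean zero and finite variance. For any fixed set $B$ of $b$ positive integers,
\[
E\Big(\sum_{i\in B}\xi_{J_i}\Big)^2=\Big\{b+\frac{b(b-1)}N\Big\}E(\xi_1^2).
\]
\end{lemma}

\begin{proof}
Conditioning on the indices gives $E(\xi_{J_i}\xi_{J_l})=P(J_i=J_l)E(\xi_1^2)$. The probability is $1$ if $i=l$ and $1/N$ otherwise. Sum over $i,l\in B$.
\end{proof}

\head{APPENDIX B. PROOF OF THE THEOREM}

\noindent{\it 1. Proof of Conclusion (2).}

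\medskip
Take $N$ so large that $n\le N$. Let $\mu$ and $\sigma^2$ be the mean and variance of $\log(X/u)$ given $X>u$, and put
\[
Y_j=\alpha_u^{-1/2}\{\log(X_j/u)-\mu\}I(X_j>u),\qquad S_b=\sum_{i=1}^bY_{J_i},\qquad r=nK.
\]
Then $E(Y_1)=0$. By Lemma 1 and (2.1),
\[
E(Y_1^2)=\sigma^2\to\gamma^2,\qquad E|Y_1|^3=O(\alpha_u^{-1/2}),\qquad \sqrt{Km}\,(\mu-\gamma)\to0.
\]

{\sc Step 1.} We remove the denominators. Set
\[
T_k=n^{-1/2}\sum_{i\in B_k}Y_{J_i},\qquad d_k=\frac{n_k^u}m-1,\qquad D=\Big(\sum_{k=1}^Kd_k^2\Big)^{1/2}.
\]
Apply Lemma 2 with $b=n\le N$, first to $\xi_j=Y_j$ and then to $\xi_j=I(X_j>u)-\alpha_u$. This gives
\begin{equation}
E(T_k^2)\le2\sigma^2,\qquad E(D^2)\le 2K/m\to0. \tag{B.1}
\end{equation}
By Markov's inequality, $K^{-1}\sum_kT_k^2=O_p(1)$ and $D=o_p(1)$. On the event $D\le1/2$, whose probability tends to one, we have $1+d_k\ge1/2$ and $\sqrt m\,(\hat\gamma_k-\mu)=T_k/(1+d_k)$ for every $k$. Also $S_r/\sqrt r=K^{-1/2}\sum_kT_k$. On that event, the Cauchy--Schwarz inequality therefore yields
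\begin{equation}
\Big|\sqrt{Km}\,(\aml-\mu)-\frac{S_r}{\sqrt r}\Big|
=\frac1{\sqrt K}\Big|\sum_{k=1}^K\frac{d_kT_k}{1+d_k}\Big|
\le2D\Big(\frac1K\sum_{k=1}^KT_k^2\Big)^{1/2}=o_p(1). \tag{B.2}
\end{equation}

{\sc Step 2.} We remove the dependence. Put $v=r(1+\lambda)$. Let $R$ be Poisson with mean $r$, independent of the data and the indices. Given $R$, the difference $S_R-S_r$ is, up to sign, a sum over $|R-r|$ draws. Since $E(R-r)^2=r$, Lemma 2 gives
\begin{equation}
E(S_R-S_r)^2\le\sigma^2\Big\{E|R-r|+\frac{E(R-r)^2}N\Big\}\le\sigma^2(\sqrt r+\lambda)=o(v). \tag{B.3}
\end{equation}
Now $S_R=\sum_{j=1}^NW_jY_j$, where $W_j=\#\{i\le R:J_i=j\}$. The $W_j$ are independent of the data. They are also independent Poisson variables with mean $\lambda=r/N$, because values $w_1,\dots,w_N$ with sum $s$ have probability
\[
\frac{e^{-r}r^s}{s!}\cdot\frac{s!\,N^{-s}}{w_1!\cdots w_N!}=\prod_{j=1}^N\frac{e^{-\lambda}\lambda^{w_j}}{w_j!}.
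\]
Thus the variables $V_j=W_jY_j/\sqrt v$ are independent and identically distributed with mean zero. We have $E(W_1^2)=\lambda(1+\lambda)$ and $E(W_1^3)=\lambda(1+3\lambda+\lambda^2)\le2\lambda(1+\lambda)^2$. Using $N\lambda=r$, $r\alpha_u=Km$ and $1+\lambda\le2K$, we get
\[
NE(V_1^2)=\sigma^2\to\gamma^2,\qquad
NE|V_1|^3\le2\Big(\frac{1+\lambda}r\Big)^{1/2}E|Y_1|^3=O(m^{-1/2})\to0.
\]
By Lyapunov's theorem, $S_R/\sqrt v\xrightarrow{d}N(0,\gamma^2)$.

Combining (B.2), (B.3) and $\sqrt{Km}\,(\mu-\gamma)\to0$, we obtain
\begin{equation}
\sqrt{\frac{Km}{1+\lambda}}\,(\aml-\gamma)=\frac{S_R}{\sqrt v}+o_p(1)\xrightarrow{d}N(0,\gamma^2). \tag{B.4}
\end{equation}
Finally, $|n_*^u/(Km)-1|=|K^{-1}\sum_kd_k|\le D=o_p(1)$. Slutsky's theorem lets us replace $Km$ by $n_*^u$, which proves Conclusion (2).

\medskip
\noindent{\it 2. Proof of Conclusions (1) and (3).}

\medskip
The law of $(n_k^u,\hat\gamma_k)$ depends on neither $k$ nor $K$, and Conditions (C1)--(C4) remain true when $K$ is replaced by $1$. In that case $\lambda=n/N\to0$, so Conclusion (2) gives Conclusion (1).

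If $\lambda\to0$, the convergence in Conclusion (3) is immediate from Conclusion (2). Otherwise $\lambda\ge c$ along a subsequence, for some $c>0$. Along it, Conclusion (2) gives
\[
\limsup P\big(\sqrt{n_*^u}\,|\aml-\gamma|\le\gamma\big)\le2\Phi\big((1+c)^{-1/2}\big)-1<2\Phi(1)-1,
\]
which rules out the limit $N(0,\gamma^2)$. \hfill$\square$

\head{REFERENCES}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Billingsley, P. (1995). {\it Probability and Measure}, 3rd edition. Wiley, New York.
\item Chen, L., Li, D., and Zhou, C. (2022). Distributed inference for the extreme value index. {\it Biometrika}, 109:257--264.
\item Daouia, A., Padoan, S. A., and Stupfler, G. (2021). Optimal pooling and distributed inference for the tail index and extreme quantiles. arXiv:2111.03173.
\item de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction}. Springer, New York.
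\item Goldie, C. M. and Smith, R. L. (1987). Slow variation with remainder: theory and applications. {\it Quarterly Journal of Mathematics}, 38:45--71.
\item H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. {\it Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 5:361--374.
\item Hall, P. (1982). On some simple estimates of an exponent of regular variation. {\it Journal of the Royal Statistical Society, Series B}, 44:37--42.
\item Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. {\it Annals of Statistics}, 3:1163--1174.
\item Janson, S. (1984). The asymptotic distributions of incomplete $U$-statistics. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 66:495--505.
\item Kac, M. (1949). On deviations between theoretical and empirical distributions. {\it Proceedings of the National Academy of Sciences}, 35:252--257.
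\item Klaassen, C. A. J. and Wellner, J. A. (1992). Kac empirical processes and the bootstrap. In {\it Probability in Banach Spaces 8}, pages 411--429. Birkh\"auser, Boston.
\item Li, Y., Chen, L., Li, D., and Wang, H. (2020). Estimating extreme value index by subsampling for massive datasets with heavy-tailed distributions. arXiv:2007.02037. Published in {\it Statistics and Its Interface}, 17:605--622 (2024). Our comments and numbering refer to the revised arXiv text.
\item Smith, R. L. (1987). Estimating tails of probability distributions. {\it Annals of Statistics}, 15:1174--1207.
\item Wu, S., Zhu, X., and Wang, H. (2023). Subsampling and jackknifing: a practically convenient solution for large data analysis with limited computational resources. arXiv:2304.06231.
\item Zou, T., Li, X., Liang, X., and Wang, H. (2021). On the subbagging estimation for massive data. arXiv:2103.00631.
\end{list}

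\end{document}
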